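# The Memory Cost of Hessian Reuse in Non-convex Optimization with a Black-Box Convex Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cubic regularization with reused Hessian approximations finds an $\varepsilon$-critical point of $f+\psi$ on $\mathbb R^n$ with about $\sqrt n\,\varepsilon^{-3/2}$ gradients of $f$, but it stores an $n\times n$ matrix. We determine how the number of evaluations depends on the number $M$ of bits that a randomized method keeps between them. The function $f$ has a Lipschitz gradient and Hessian. The convex term $\psi$ is accessed through a proximal oracle, with up to $\exp(cn/\log n)$ free calls. The dimension is large, $1/\varepsilon$ obeys a bound of the same form, and the memory can hold a few vectors. In this setting the optimal number of gradient evaluations is of order

$$\min\big\{\varepsilon^{-2},\ n+\sqrt n\,\varepsilon^{-3/2}+2^{-\Theta(M/n^2)}\varepsilon^{-2}\big\},$$

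and derivative-free methods need $n$ times as many function values. Hence no method with $O(n^2)$ bits improves on the proximal gradient method by more than a constant factor, even when $f$ is quadratic. For $\varepsilon\le n^{-2}$, the rate of lazy Hessian methods is optimal, and $\Theta(n^2\log(1/\varepsilon))$ bits are necessary and sufficient to attain it.

**keywords:** Lazy Hessians; Limited memory; Lower bounds; Composite optimization; Derivative-free optimization

**AMS subject classifications:** 65K05, 68Q17, 90C26, 90C56, 90C60.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x),\tag{1}$$

with $f$ of class $C^2$ and possibly non-convex, and $\psi$ proper, closed and convex. Starting from the origin, we seek a point that is critical up to a tolerance $\varepsilon>0$. We assume:

**(A1)** $\nabla f$ is $L_1$-Lipschitz and $\nabla^2f$ is $L$-Lipschitz, where $L\ge0$;

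**(A2)** $F(0)-\inf F\le\Delta$;

**(A3)** $|f(0)|\le\Delta$ and $\|\nabla f(0)\|\le L_1\Delta/\varepsilon$.

The last assumption only bounds the size of the numbers that have to be stored. Set

$$K:=L_1\Delta\,\varepsilon^{-2},\qquad N:=\sqrt L\,\Delta\,\varepsilon^{-3/2}.\tag{2}$$

The proximal gradient method uses $O(K)$ gradients and stores a few vectors. Cubic regularization [14] uses $O(N)$ gradients and Hessians. If a finite-difference Hessian is reused for about $n$ iterations, the leading cost becomes $\sqrt n\,\varepsilon^{-3/2}$ gradients or $n^{3/2}\varepsilon^{-3/2}$ function values [8, 9]. Filho and Gonçalves [11] obtain such bounds for (1) with a variable reuse period and inexact subproblem solutions. These results count evaluations of $f$ only. Work on the model and on $\psi$ is free.

Reusing a Hessian means storing it, even in the implementations called Hessian-free. For large $n$ one would prefer to keep a few secant pairs, a sketch, or a sparse approximation. How much of the saving survives such compression?

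We show that, in the worst case, at most a constant factor survives. Our methods may be randomized, may compute without restriction, and carry $M$ bits from one evaluation of $f$ to the next. They see $\psi$ through its values, subgradients and proximal maps. Both $K$ and the number of calls to $\psi$ may be as large as $\exp(cn/\ln n)$. Define

$$E(a):=\min\big\{K,\ n+\sqrt n\,N+2^{-aM/n^2}K\big\}.\tag{3}$$

In the parameter range (5) below, Theorem 3 places the optimal number of gradient evaluations between $cE(C)$ and $CE(2)$, for absolute constants $c$ and $C$. The same bounds, multiplied by $n$, hold for derivative-free methods. Three consequences follow in that range.

- With $O(n^2)$ bits the complexity is $\Theta(K)$, even for quadratic $f$. With $O(n^2\log K)$ bits, a quadratic needs only $O(n)$ gradients. The gap can be almost exponential in $n$.
- Reducing the cost below that of the proximal gradient method by a large factor $R$ requires $\Omega(\log R)$ bits per Hessian entry, whatever the method chooses to store.
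- When $K\ge n+\sqrt nN$, the leading terms of the bounds in [9, 11] cannot be improved with any amount of memory.

The lower bounds concern methods for the whole class (1). They do not apply to a method designed for one explicitly known $\psi$, such as $\psi=0$.

The proof hides a random matrix in $f$ and lets $\psi$ pose a long sequence of linear systems with that matrix. Each right-hand side becomes visible only after the previous system has been solved. A method that has stored the matrix solves all the systems without further evaluations. A method with too little memory must return to $f$ for every one of them.

**Previous related works.** For $\psi=0$ and unrestricted memory, the factor $\sqrt n$ was reduced to $n^{1/3}$ in [1, 5], and Wu et al. [18] proved a matching lower bound. Their instance chains linear-algebra tasks through a hierarchy of hidden random points whose scales grow with the level. Our Proposition 6 is a construction of the same kind, for Lipschitz gradients. With only a Lipschitz gradient, the order $\varepsilon^{-2}$ is optimal in high dimension [4] and in sufficiently large fixed dimension [15, 19]. The preprint [20] studies the $\varepsilon^{-2}$ barrier for deterministic methods on composite problems with higher-order smoothness, and also counts proximal and objective calls separately. Under (A1), however, the bounds of [9, 11] exclude an $\varepsilon^{-2}$ lower bound on gradient evaluations for $n\ll1/\varepsilon$ unless some other resource is restricted.

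Woodworth and Srebro [17] asked how memory affects oracle complexity. Lower bounds for non-smooth convex minimization and for feasibility problems appear in [2, 3, 12, 13], and [2, 13] exhibit a transition near quadratic memory for deterministic methods. Marsden et al. [12, Section 6] ask for extensions to smooth functions that would explain the memory use of methods such as quasi-Newton. In our instances both $f$ and $\psi$ are smooth. Testing storage with fresh challenges is the idea behind proofs of space [10]. Bounding the value of stored information by playing many independent challenges is also a known technique; see, for example, [6].

**Organization of the paper.** Section 2 describes the model and proves two Gaussian estimates. Section 3 gives an algorithm and the main results, which are proved in Subsection 3.1. Section 4 concludes.

## 2 Preliminary

The letters $c,C$ denote positive absolute constants that may change from line to line. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

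**Definition 1.** *A point $x$ is $\varepsilon$-critical for (1) if $\operatorname{dist}(-\nabla f(x),\partial\psi(x))\le\varepsilon$.*

**Definition 2.** *A method with $M$ bits and budget $P$ runs in rounds. A round starts from a state in $\{0,1\}^M$, which is fixed for the first round. It makes one evaluation of $f$ and any number of calls to $\psi$, adaptively and in any order. It ends by writing a new state or returning a point.*

*A first-order evaluation returns $f(x)$ and $\nabla f(x)$. A zeroth-order evaluation returns $f(x)$. A call to $\psi$ at $(x,\lambda)$, with $\lambda>0$, returns $\psi(x)$, a subgradient at $x$ if one exists, and $\operatorname{prox}_{\lambda\psi}(x)$. At most $P$ such calls are made in total.*

*Within a round, arithmetic is exact and workspace is unlimited. The rules of the method are measurable. They may depend on the parameters, the round number and a random seed, but they depend on $f$ and $\psi$ only through the answers.*

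Let $\mathcal Q_1$ be the least number of rounds with which some first-order method returns an $\varepsilon$-critical point with probability at least $2/3$ on every instance satisfying (A1)–(A3). Define $\mathcal Q_0$ likewise for zeroth-order methods.

Rescaling the variable and the function values preserves $K$ and $N$. For upper bounds we may therefore take $L_1=\varepsilon=1$. For lower bounds we may choose the tolerance and the gap freely, provided that $f(0)=0$, $\nabla f(0)=0$, and the resulting quantities (2) are at most $K$ and $N$.

We use two standard facts about a $d\times k$ matrix $G$ with independent $\mathcal N(0,1)$ entries and $k\le d$ (see [7]). First, $\mathbb E\sigma_k(G)\ge\sqrt d-\sqrt k$ and $\mathbb E\|G\|\le\sqrt d+\sqrt k$. Second, a function of $G$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Also, if $g\in\mathbb R^D$ is Gaussian with covariance at least $I$, then multiplying its maximal density by the volume of a ball gives

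$$\mathbb P\big(\|g-y\|\le t\sqrt D\big)\le(t\sqrt e)^D\quad\text{for every }y.\tag{4}$$

For even $k$ and $V\in\mathbb R^{d\times k}$, let $\rho(V)$ be the Frobenius distance from $V$ to the matrices of rank at most $k/2$. We call the columns of $V$ *spread* if $\rho(V)\ge\sqrt{k/32}$.

**Lemma 1.** *If $k\le d/4$ is even, then $k$ independent $\mathcal N(0,I_d/d)$ vectors are spread with probability at least $1-e^{-kd/64}$.*

*Proof.* The function $\rho$ is 1-Lipschitz, and $\mathbb E\rho(V)\ge\sqrt{k/2}\,\mathbb E\sigma_k(V)\ge2\sqrt{k/32}$. Apply concentration. □

From now on, $d$ is a multiple of 8, and $B_1,\dots,B_p$ are independent $d\times d$ matrices with independent $\mathcal N(0,1/(36d))$ entries. Each has norm at most $1/2$ except with probability $e^{-d/2}$. A *measurement* is the exact value of one linear functional of $(B_1,\dots,B_p)$.

**Lemma 2.** *Let $k$ be even and $D:=pkd/4$. Suppose that a deterministic procedure makes at most $D$ adaptive measurements and outputs $X_\pi,Y_\pi\in\mathbb R^{d\times k}$ for $\pi=1,\dots,p$. Then, for $\eta>0$,*

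$$\mathbb P\big(\sigma_{k/2}(X_\pi)\ge1/8\ \text{ and }\ \|B_\pi X_\pi-Y_\pi\|_F\le2\eta\sqrt k\ \text{ for all }\pi\big)\le(320\eta)^D.$$

*Proof.* Condition on the answers. The outputs are then fixed, and $(B_\pi)_\pi$ is an isotropic Gaussian of variance $1/(36d)$ on an affine subspace of codimension at most $D$. If the conditions on $X_\pi$ hold, the map $(B_\pi)_\pi\mapsto(B_\pi X_\pi)_\pi$ has at least $2D$ singular values that are at least $1/8$. Its restriction to the subspace has at least $D$ such singular values. Thus some $D$-dimensional orthogonal projection of $(B_\pi X_\pi)_\pi$ has covariance at least $I/(48^2d)$. The event places this projection in a fixed ball of radius $2\eta\sqrt{pk}=4\eta\sqrt{D/d}$. Now use (4). □

## 3 The trade-off between memory and evaluations

The upper bounds come from a proximal gradient iteration in which most gradients are predicted from a stored, rounded Hessian. We state it in the units $L_1=\varepsilon=1$. The absolute constant $C_1\ge1$ is fixed in the proof.

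**Algorithm 1. Proximal gradient method with adaptive reuse of a rounded Hessian**

**Step 0.** Choose an integer $b\ge0$. Set $\mu:=\max\{C_12^{-b},\sqrt{nL}\}$, $x_0:=0$ and $t:=0$.

**Step 1.** If $t=0$ or $L\|x_t-\bar x\|>\mu$, set $\bar x:=x_t$ and rebuild the symmetric matrix $H$ as follows. Approximate each upper-triangular entry of $\nabla^2f(\bar x)$ to within $\mu/(2n)$ by finite differences. Round it, independently and without bias, to one of the two adjacent multiples of $2^{-b}/\sqrt n$.

**Step 2.** If $t=0$ or $\|x_t-\hat x\|>1/(100\mu)$, set $\hat x:=x_t$ and compute $g$ with $\|g-\nabla f(\hat x)\|\le1/100$.

**Step 3.** Round $x_t-g-H(x_t-\hat x)$ to a grid point $\xi_{t+1}$ within distance $1/100$, and set $x_{t+1}:=\operatorname{prox}_\psi(\xi_{t+1})$.

**Step 4.** If $\|x_{t+1}-x_t\|\le1/3$, return $x_{t+1}$. Otherwise set $t:=t+1$ and go to Step 1.

**Remark 1.** *As in [11], the reuse period varies; here it is determined by the distance travelled. The* plain variant *skips Step 1, takes $H=0$ and updates $\hat x$ and $g$ at every iteration. It is the usual inexact proximal gradient method.*

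Our main result states that one of these two variants is always optimal, up to constant factors in the memory and in the number of evaluations.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, if*

$$n\ge C,\qquad K\ge C,\qquad CnK\le P\le e^{cn/\ln n},\qquad M\ge Cn\log_2(nK),\tag{5}$$

*then, with $E$ as in (3),*

$$c\,E(C)\le\mathcal Q_1\le C\,E(2),\qquad c\,nE(C)\le\mathcal Q_0\le C\,nE(2).\tag{6}$$

*The lower bounds hold even if $\psi$ is required to be smooth and strongly convex.*

**Corollary 4.** *Assume (5). If $M\le n^2$, then $\mathcal Q_1=\Theta(K)$ and $\mathcal Q_0=\Theta(nK)$ for every $L\ge0$. If $L=0$ and $M\ge\frac12n^2\log_2K$, then $\mathcal Q_1=O(n)$ and $\mathcal Q_0=O(n^2)$.*

**Remark 2.** *The first statement also holds for $M\le An^2$, with constants depending on $A$. It covers every method that keeps $r$ vectors of $w$-bit numbers with $rw\le n$, however these vectors are chosen and used. Hessian-vector products do not help, since for a quadratic they are differences of two gradients.*

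**Corollary 5.** *Assume (5) and $G:=n+\sqrt nN\le K$. Then $\mathcal Q_1\ge cG$ and $\mathcal Q_0\ge cnG$. Both orders are attained when $M\ge\frac12n^2\log_2(K/G)$. Conversely, if $\mathcal Q_1\le AG$ or $\mathcal Q_0\le AnG$, then*

$$M\ge cn^2\log_2\frac{cK}{AG}.$$

**Remark 3.** *For fixed positive $L_1,L,\Delta$ and $\varepsilon\le n^{-2}$, the ratio $K/G$ is of order $(n\varepsilon)^{-1/2}$. Within the range (5), the memory needed for the lazy rate is then $\Theta(n^2\log(1/\varepsilon))$.*

### 3.1 Proofs of Theorem 3 and Corollaries 4 and 5

We begin with the analysis of Algorithm 1.

*Proof of the upper bounds in Theorem 3.* Take $L_1=\varepsilon=1$, so that $\Delta=K$ and $N=\sqrt LK$. Choose

$$b:=\min\{\lfloor2M/n^2\rfloor-C_2,\ \lfloor\log_2K\rfloor\}$$

for a large integer $C_2$, and define $\mu$ as in Step 0. Then $\min\{K,n+\mu K\}\le CE(2)$. If $n+\mu K\ge K$, use the plain variant. Otherwise $b\ge0$ and $1/K\le\mu<1$, and we use the full algorithm.

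*Accuracy.* A symmetric matrix whose upper-triangular entries are independent, centered and bounded by $\delta$ has norm at most $C\delta\sqrt n$ except with probability $4e^{-n}$ [16, Corollary 4.4.8]. For large $C_1$, with probability at least $2/3$, the first $36K+1$ matrices built in Step 1 therefore all satisfy $\|H-\nabla^2f(\bar x)\|\le\mu$. Assume this event. Outside it, the method aborts if it would exceed a budget.

At Step 3 of the full algorithm, $\|H-\nabla^2f\|\le2\mu+L/(100\mu)\le3\mu$ on the segment $[\hat x,x_t]$. Thus, in both variants, $\xi_{t+1}=x_t-\nabla f(x_t)+e_t$ with $\|e_t\|\le1/12$. Put $s_t:=x_{t+1}-x_t$. The vector $p_t:=e_t-s_t-\nabla f(x_t)$ belongs to $\partial\psi(x_{t+1})$, so

$$\|\nabla f(x_{t+1})+p_t\|\le2\|s_t\|+\tfrac1{12},\qquad F(x_{t+1})\le F(x_t)-\tfrac12\|s_t\|^2+\tfrac1{12}\|s_t\|.$$

Hence the returned point is 1-critical, and each earlier step lowers $F$ by at least $\|s_t\|/12$. The earlier steps have total length at most $12K$, and there are at most $36K$ of them.

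*Evaluations.* The plain variant uses $O(K)$ gradients. The full algorithm updates $g$ at most $1+1200\mu K$ times and $H$ at most $1+12KL/\mu$ times. An update of $H$ costs $O(n)$ gradients, and $nL\le\mu^2$. The total is therefore $O(n+\mu K)$. With function values, each of these costs is multiplied by $O(n)$.

*Memory.* By (A3) and the bound on the path length, all numbers involved are polynomially bounded in $nK$. A difference step and a working precision that are inverse polynomials in $nK$ give the required accuracies (see [11, Lemmas 2–4]). Each of $x_t,\hat x,\bar x$ is the origin or is recovered from a stored grid point by one proximal call. So everything except $H$ occupies $O(n\log(nK))$ bits, and $O(nK)$ calls to $\psi$ suffice.

Since $\|\nabla^2f\|_F\le\sqrt n$, the upper triangle of $2^b\sqrt n\,H$ is an integer vector of norm at most $3\cdot2^bn$ in dimension $n':=n(n+1)/2$. The same holds while it is only partly built. By a volume comparison there are at most $(C2^b)^{n'}$ such vectors. As $b\le\log_2(nK)\le n$, the total memory is at most $(b+C_2)n^2/2\le M$ for large $C_2$. □

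For the lower bounds we first show how to arrange many small problems in sequence. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $-3/2\le\chi'\le0$. Let $\phi(t):=\int_0^t(1-\chi)$. This function is convex, vanishes on $[0,1]$, and satisfies $\phi(t)\ge t-2$.

Given a smooth function $q$, call a pair $(\Phi,\gamma)$ of smooth functions with $\Phi\le0$ and $0\le\gamma\le1$ a *task of slope $\theta$ for $q$* if

$$\|\nabla(q+\Phi-\lambda\gamma)(x)\|\ge\theta\quad\text{whenever }\lambda\ge0\text{ and }\gamma(x)<1.\tag{7}$$

The equality $\gamma(x)=1$ signals that the task is solved.

For $0<w\le a$ and a point $u$ with $\|u\|\le a$, called a *key*, put $r:=\|y-u\|$ and define the following functions of $y$:

$$\alpha_u:=\chi(r/w),\qquad\tilde\alpha_u:=\chi(r/(2w)),\qquad\beta_u:=e^{-\sqrt{r^2+w^2}/a},\qquad\kappa_a:=a\,\phi(\|y\|/a).$$

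Let $\partial_r$ denote the derivative in the unit direction of $y-u$. The first three functions are nonincreasing in that direction. Since $\kappa_a$ is convex and vanishes at $u$, we have $\partial_r\kappa_a\ge\kappa_a/r\ge0$. Moreover,

$$\partial_r(\kappa_a-a\beta_u)\ge1/300\quad\text{if }r\ge w.\tag{8}$$

Indeed, $-a\,\partial_r\beta_u\ge e^{-5}/\sqrt2$ for $w\le r\le4a$, and $\kappa_a/r\ge(r-3a)/r\ge1/4$ for $r\ge4a$.

Place tasks $(\Phi_i,\gamma_i)$, $1\le i\le2^m$, with $\Phi_i\ge-A_0$, at the leaves of a binary tree of height $m\ge1$. For $1\le h\le m$ set

$$w_h:=2^{2h/3}/4,\qquad a_h:=2^{5h/6},\qquad A_h:=2A_{h-1}+4a_h.$$

Introduce two new variables $y_h',y_h''\in\mathbb R^{d_h}$, shared by all nodes of height $h$. Each such node has its own keys $u'$ and $u''$. They act on $y_h'$ and $y_h''$, respectively, with $(w,a)=(w_h,a_h)$. Write

$$[\Phi,\gamma,\Psi]_u:=(1-\alpha_u)(\Phi-a_h\beta_u\gamma)+\alpha_u(\Psi-A_{h-1}-a_h)-a_h\beta_u\tilde\alpha_u.\tag{9}$$

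In (9), solving the task switches on a slope toward the key, and reaching the key replaces the task by $\Psi$. A node whose children carry $(\Phi',\gamma')$ and $(\Phi'',\gamma'')$ receives the pair

$$\Big(\big[\Phi',\gamma',[\Phi'',\gamma'',0]_{u''}\big]_{u'},\ \ \alpha_{u'}\alpha_{u''}\Big).\tag{10}$$

Finally, let $\kappa:=\sum_h\big(\kappa_{a_h}(y_h')+\kappa_{a_h}(y_h'')\big)$.

**Proposition 6.** *Suppose that the leaves are tasks of slope $\theta\le1/300$ for $q$, and that $\|\nabla^2\Phi_i\|,\|\nabla^2\gamma_i\|\le\Lambda_0$ with $\Lambda_0\ge1$. For every choice of keys, the pair $(\Phi,\gamma)$ at the root is a task of slope $\theta$ for $q+\kappa$, and*

$$-C2^m\le\Phi\le0,\qquad\|\nabla^2\Phi\|\le C\Lambda_0,\qquad\|\nabla^2\gamma\|\le C2^{-m},\tag{11}$$

*where $C$ depends only on $A_0$. The bounds (11) persist if any of the functions $\gamma_i,\alpha_u,\tilde\alpha_u$ are replaced by zero.*

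*Proof.* By induction, the function $\Phi$ at a node of height $h$ takes values in $[-A_h,0]$. Also $A_h\le C2^h$, because $\sum_h a_h2^{-h}$ converges.

Expanding (10) gives

$$\Phi=(1-\alpha_{u'})\Phi'+\alpha_{u'}(1-\alpha_{u''})\Phi''+R.$$

The two weights are nonnegative and sum to at most one. The remainder $R$ is a sum of boundedly many products of $\alpha,\tilde\alpha,\beta,\gamma',\gamma''$, with coefficients of size at most $C2^h$. For $h\ge2$, the $j$th derivatives of these factors are bounded by $Cw_h^{-j}$ for $j\le2$.

Let $D_h$ be the maximum of 1 and the Hessian norms of the functions $\Phi$ at height $h$. A function with oscillation at most $A$ and Hessian norm at most $D$ has gradient norm at most $\sqrt{2AD}$. Hence $D_1\le C\Lambda_0$ and, for $h\ge2$,

$$D_h\le D_{h-1}+\frac{C\sqrt{2^hD_{h-1}}}{w_h}+\frac{C2^h}{w_h^2}\le(1+C2^{-h/6})D_{h-1}.$$

The product of these factors is bounded. At the root, $\|\nabla^2\gamma\|\le Cw_m^{-2}$. This proves (11), and the same argument applies after the stated replacements.

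We prove (7) by induction on the height, including in $\kappa$ only the variables up to that height. When $\Phi\ge-A_{h-1}$ and $\Psi\le0$, expression (9) is nonincreasing in each of $\alpha_u,\tilde\alpha_u,\beta_u$. The same is true of $-\lambda\alpha_{u'}\alpha_{u''}$. Take a point with $\alpha_{u'}\alpha_{u''}<1$, and let $r:=\|y_h'-u'\|$.

*Case $r>2w_h$.* Nearby, the pair (10) equals $(\Phi'-a_h\beta_{u'}\gamma'-a_h\beta_{u'}\tilde\alpha_{u'},\,0)$. If $\gamma'<1$, apply the induction hypothesis to the lower variables, with $\lambda=a_h\beta_{u'}$. If $\gamma'=1$, use monotonicity and (8).

*Case $w_h\le r\le2w_h$.* Here $\tilde\alpha_{u'}=1$, so monotonicity and (8) apply again.

*Case $r<w_h$.* Nearby, the pair equals $([\Phi'',\gamma'',0]_{u''},\alpha_{u''})$, up to an additive function of $y_h'$ in its first component. Since $\alpha_{u''}<1$, one of the two previous arguments applies to $u''$. □

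We now define the hard instances. Let $\ell:=cn/\ln n$, with the constant $c$ from (5), so that $nK\le P\le e^\ell$. Set

$$d:=8\lfloor n/32\rfloor,\qquad d_h:=\lceil50\ell/h\rceil.$$

All keys are independent and uniform in their balls $\{\|u\|\le a_h\}$. Our trees have at most $K$ leaves, so each needs at most $C\ell\ln n$ coordinates. For small $c$, all variables below fit in $\mathbb R^n$, and $F$ will not depend on the unused coordinates. We write $o(1)$ for quantities that tend to zero with $1/n$, uniformly in the range (5).

Let $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. For $z=(z_1,z_2)\in\mathbb R^d\times\mathbb R^d$ and a matrix $B$ with $\|B\|\le1/2$, let

$$q_B(z):=\tfrac12\|z\|^2-\langle z_2,Bz_1\rangle.$$

Its Hessian has eigenvalues in $[1/2,3/2]$. Given a *challenge* $v\in\mathbb R^d$, the minimizer $z^*$ of $q_B-\langle v,z_1\rangle$ satisfies

$$z_2^*=Bz_1^*,\qquad v=z_1^*-B^\top z_2^*=(I-B^\top B)z_1^*.\tag{12}$$

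Fix a maximal $\eta$-separated set $\mathcal Z\subset\mathbb R^{2d}$. Let $\hat z$ be a point of $\mathcal Z$ nearest to $z^*$, so that $\|\hat z-z^*\|\le\eta$. Define

$$\Phi_v(z):=-\langle v,z_1\rangle\,\chi(\|z\|/20)-80,\qquad\gamma_v(z):=\chi\big(\|z-\hat z\|/(4\eta)\big).\tag{13}$$

The closed ball of radius $8\eta$ about $\hat z$ is the *gate* of this challenge.

Challenges will be independent $\mathcal N(0,I_d/d)$ vectors, and the matrices will be those of Section 2. With probability $1-o(1)$, all challenges have norm at most 2 and all matrices have norm at most $1/2$. We call this the *regular event*. To have everything defined outside it, set $\Phi_v:=0$ when $\|v\|>2$, and $z^*:=0$ when $\|B\|>1/2$.

**Lemma 7.** *If $\|B\|\le1/2$ and $\|v\|\le2$, then (13) is a task of slope $\eta/2$ for $q_B$, with $A_0=160$ and $\Lambda_0=C\eta^{-2}$.*

*Proof.* Only (7) needs an argument. Since $\|z^*\|\le4$, the gate lies in $\{\|z\|<5\}$. If $\|z\|\ge20$, then $\|\nabla q_B\|\ge10$ and $\|\nabla\Phi_v\|\le8$, which suffices. Otherwise let $e:=z-\hat z$. The condition $\gamma_v<1$ gives $\|e\|>4\eta$, and therefore

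$$\langle\nabla(q_B+\Phi_v-\lambda\gamma_v)(z),e\rangle\ge\langle\nabla^2q_B\,(z-z^*),e\rangle\ge\tfrac12\|e\|^2-\tfrac32\eta\|e\|\ge\tfrac\eta2\|e\|.\qquad□$$

We use two families of instances. The first gives the memory term in (3), and the second gives the term $\sqrt nN$. The properties stated for them hold on the regular event.

**Family I.** Take one matrix $B$ and $2^m$ challenges, and let $(\Phi,\gamma)$ be given by Proposition 6. With $x$ denoting the full variable, put

$$f(x):=-\langle z_2,Bz_1\rangle-\tfrac\Lambda2\|x\|^2,\qquad\psi(x):=\tfrac\Lambda2\|x\|^2+\tfrac12\|z\|^2+\kappa+\Phi.$$

Here $\Lambda=C\eta^{-2}$ is twice the Hessian bound in (11). Thus $f$ is quadratic, $\psi$ is smooth and strongly convex, and $F=q_B+\kappa+\Phi$ has initial gap at most $C2^m$. By (7), every $(\eta/4)$-critical point satisfies $\gamma=1$. After rescaling, the instance satisfies (A1)–(A3) for every $L\ge0$, provided that

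$$C\,2^m\eta^{-4}\le K.\tag{14}$$

**Family II.** Take $\eta=\eta_0$, let $k$ be the largest power of two not exceeding $d/4$, and let $p\ge2$ be a power of two with $pk\le K$. For each of the matrices $B_1,\dots,B_p$, build a tree $(\Phi_\pi,\gamma_\pi)$ from $k$ challenges. These trees share the variables $(z,y)$.

Add a variable $\tau\in\mathbb R^{\lceil2\ell\rceil}$. By a volume argument, the ball of radius $10k$ contains fixed points $\tau_1,\dots,\tau_p$ at mutual distances at least $5k$. Put

$$g(z,\tau):=\chi(\|z\|/k)\sum_\pi\chi(\|\tau-\tau_\pi\|/k)\,\langle z_2,B_\pi z_1\rangle,$$

$$q^*:=\tfrac12\|z\|^2-g+\kappa+\kappa_{10k}(\tau),\qquad\Phi_\pi^*:=\Phi_\pi-10k\,\beta_{\tau_\pi}(\tau),$$

where $\beta_{\tau_\pi}$ has parameters $(w,a)=(k,10k)$. The summands of $g$ have disjoint supports. Hence $q^*\ge0$, $\|\nabla^2g\|\le C$ and $\|\nabla^3g\|\le C/k$.

Each $(\Phi_\pi^*,\gamma_\pi)$ is a task of constant slope for $q^*$, as three cases show.

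- If $\|z\|>40$, the pair is locally independent of $z$. Since $|2\chi(t)+t\chi'(t)|\le3$ and $|\langle z_2,B_\pi z_1\rangle|\le\|z\|^2/4$, we have $\langle\nabla_zq^*,z\rangle\ge\|z\|^2/4$.
- If $\|z\|\le40$ and $\|\tau-\tau_\pi\|\le k$, Proposition 6 bounds the gradient in $(z,y)$ from below.
- In the remaining case $\|\nabla_\tau g\|\le C/k$, and (8) bounds the gradient in $\tau$ from below.

Substitute $\sqrt k\,x$ for $x$, and divide $q^*$ and $\Phi_\pi^*$ by $k$. By (11), the resulting tasks have $A_0,\Lambda_0\le C$ and slope $c/\sqrt k$. Apply Proposition 6 to these $p$ tasks, with new variables, and undo the scaling. This gives a function $F$ with initial gap at most $Cpk$ and with $\|\nabla F\|\ge c$ wherever the root signal $\gamma$ is below 1. Its tree part has Hessian norm at most $C$.

Set $f:=-g-\frac\Lambda2\|x\|^2$ and $\psi:=F-f$, where $\Lambda$ is twice that Hessian bound. Again $\psi$ is smooth and strongly convex. After rescaling, the instance satisfies (A1)–(A3), provided that

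$$Cpk\le K\quad\text{and}\quad Cp\sqrt k\le N.\tag{15}$$

In both families, $f$ is independent of the keys and challenges. A zeroth-order evaluation is determined by one measurement, and a first-order evaluation by $2d$ measurements. We count evaluations at these rates.

We next describe what calls to $\psi$ can reveal. A *lock* is either a gate or the closed ball that supports $\tilde\alpha_u$ for a key $u$ of a tree. Order the locks recursively: those of the left child, then $u'$, then those of the right child, then $u''$. In Family II, each leaf of the outer tree contributes the locks of its own tree. There are $S\le3K$ locks, and every critical point of the required accuracy lies in the last one.

The *clue* of a lock is its key or, for a gate, its challenge. The first clue is public. A *test* names a lock and a point. If the relevant component of the point lies in the lock, the test *opens* it and returns its center and the clue of the next lock. Otherwise it returns "no".

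**Lemma 8.** *A call to $\psi$ can be simulated with at most $S(S+2)$ tests, without keeping any information between calls.*

*Proof.* For a set $\mathcal J$ of locks, obtain $\psi_{\mathcal J}$ from $\psi$ by replacing with zero the functions $\gamma_v$, or $\alpha_u$ and $\tilde\alpha_u$, of all locks outside $\mathcal J$. By Proposition 6, $\psi_{\mathcal J}$ is strongly convex.

In (9), $\beta_u$ occurs only multiplied by $\tilde\alpha_u$ or by a signal that contains the function of the preceding lock as a factor. Each $\Phi_v$ except the first is multiplied by $\alpha_u$ for the immediately preceding key. Therefore $\psi_{\mathcal J}$ is determined by the answers obtained on opening the locks in $\mathcal J$. Moreover, $\psi=\psi_{\mathcal J}$ near any point that lies in no lock outside $\mathcal J$.

Testing $x$ against all locks thus gives $\psi(x)$ and $\nabla\psi(x)$. For the proximal point, start with $\mathcal J=\emptyset$ and test $\operatorname{prox}_{\lambda\psi_{\mathcal J}}(x)$ against all locks. Add those that open to $\mathcal J$, and repeat until no new lock opens. This takes at most $S+1$ passes. The last point satisfies the optimality condition for $\operatorname{prox}_{\lambda\psi}(x)$. □

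Replace every call of a method by this simulation, and test its output against the last lock. The state still has $M$ bits, and there are at most $e^{4\ell}$ tests. Define the *ordered run* by answering "no" to every test of a lock whose predecessor has not yet been opened at some time in the run.

**Lemma 9.** *The actual run and the ordered run coincide with probability $1-o(1)$.*

*Proof.* Condition on matrices of norm at most $1/2$. In the ordered run, a test made before the preceding lock is opened is independent of the clue of the tested lock. For a key at height $h$, its true answer is positive with probability at most

$$(4w_h/a_h)^{d_h}=2^{-hd_h/6}\le e^{-5\ell}.$$

For a gate, a positive answer puts the tested point within $9\eta$ of $z^*$. By (12), this confines $v$ to a fixed ball of radius $14\eta$. By (4), the probability is at most $(14\sqrt e\,\eta)^d\le e^{-5\ell}$. A union bound over the tests finishes the proof. □

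So a successful method must, with high probability, open all gates in order. It can also reopen old gates to recover information about the matrices. The next lemma allows for this.

**Lemma 10.** *Let $k$ be even. Fix finitely many challenges, each assigned to one of $B_1,\dots,B_p$, such that any $k$ assigned to the same matrix are spread. Consider a deterministic procedure with unlimited memory that knows the challenges and keys. Suppose that it makes at most $pkd/4$ measurements and at most $e^d$ tests. Let $\mathcal O$ be the event that all $\|B_\pi\|\le1/2$, that the procedure opens at least $pk$ distinct gates, and that the first $pk$ of them include $k$ for each matrix. Then $\mathbb P(\mathcal O)\le\eta^{pkd/8}$.*

*Proof.* A *pattern* lists the times at which the first $pk$ distinct gates are first opened. For each such time, it also gives the index of the returned center among the points of $\mathcal Z$ within $8\eta$ of the tested point. By volume there are at most $17^{2d}$ such points. Hence there are at most $(e^d17^{2d})^{pk}$ patterns.

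For a fixed pattern, simulate the procedure using measurements only. Answer the listed tests as the pattern prescribes. Answer tests of an already opened gate from its center, and answer "no" to the other tests of gates. Stop after the last listed test. Let $X_\pi$ and $Y_\pi$ have as columns the first and second components of the centers obtained for $B_\pi$. If the pattern does not produce $k$ centers per matrix, output zeros.

Suppose that $\mathcal O$ occurs and that the pattern is the true one. Then (12) gives $\|B_\pi X_\pi-Y_\pi\|_F\le2\eta\sqrt k$. Let $V$ contain the corresponding challenges, and let $Z$ contain the vectors $z_1^*$. Since $V=(I-B_\pi^\top B_\pi)Z$ and the factor is a contraction,

$$\sqrt{k/2}\;\sigma_{k/2}(X_\pi)\ge\rho(X_\pi)\ge\rho(Z)-\eta\sqrt k\ge\rho(V)-\eta\sqrt k\ge\sqrt{k/128}.$$

Thus the event in Lemma 2 occurs. Summing over patterns,

$$\mathbb P(\mathcal O)\le\big(e^d\,17^{2d}\,(320\eta)^{d/4}\big)^{pk}\le\eta^{pkd/8}$$

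when $\eta_0$ is small enough. □

We can now show that a method with limited memory has to pay for each new challenge.

**Proposition 11.** *In Family I, let $\eta:=\eta_0\,2^{-32M/d^2}$ and $2^m\le K$. Consider the ordered run of a method with $M$ bits and at most $nK$ rounds. With probability $1-o(1)$, the following holds for every gate $i\ge2$ that is opened: more than $d/8$ measurements are made between the first opening of the preceding lock and the first opening of gate $i$.*

*Proof.* Let $\mathcal E_i$ be the event that $\|B\|\le1/2$ and the assertion fails for gate $i$. Put $k:=d/4$. Draw $k$ independent copies of the $i$th challenge, keeping $B$, the seed and all other clues the same. By Jensen's inequality, $\mathcal E_i$ occurs in all $k$ ordered runs with probability at least $\mathbb P(\mathcal E_i)^k$.

These runs coincide until the lock preceding gate $i$ is first opened. Consider the round in which this happens. Its beginning is described by the round number, the state of the method, and the number of locks opened so far. There are at most $e^{3\ell}2^M$ such descriptions.

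Condition on the seed, the keys and all challenges, including the copies. For each fixed description, define a procedure as follows. It runs that round until the lock preceding gate $i$ opens, and aborts if this does not happen. This uses at most $2d$ measurements. From that point it continues the ordered run separately for each copy. A continuation stops when its gate $i$ opens, or when it would exceed $d/8$ measurements or the test budget.

The procedure makes at most $2d+kd/8\le kd/4$ measurements and at most $(k+1)e^{4\ell}\le e^d$ tests. If $\mathcal E_i$ occurs in all $k$ runs, then the procedure with the true description opens at least $k$ distinct gates.

By Lemma 1, the probability that some $k$ of the challenges are not spread is at most

$$(2^m+k)^ke^{-kd/64}\le e^{-kd/128}.$$

Otherwise, apply Lemma 10 with $p=1$ to each description. Since $2^M\eta^{kd/8}=\eta_0^{kd/8}$, we obtain

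$$\mathbb P(\mathcal E_i)^k\le e^{3\ell}2^M\eta^{kd/8}+e^{-kd/128}\le2e^{-kd/128}.$$

Hence $\mathbb P(\mathcal E_i)\le2e^{-d/128}$. The sum over the at most $e^\ell$ gates is $o(1)$. □

*Proof of the lower bounds in Theorem 3.* Take a method with at most $T$ rounds and success probability at least $2/3$. We may assume $T\le nK$. Write $T':=T$ in the first-order case and $T':=T/n$ in the zeroth-order case. On Family I under (14), and on Family II under (15), Lemma 9 shows that the ordered run opens every gate with probability at least $2/3-o(1)$.

*The term $n$.* Use Family I with $\eta=\eta_0$, and let $k=2^m$ be the largest power of two that satisfies (14) and $k\le d/4$. We have $k\ge2$, because $n,K\ge C$. By Lemmas 1 and 10, a method limited to $kd/4$ measurements opens all gates with probability $o(1)$. Therefore

$$T'\ge c\min\{K,n\}.\tag{16}$$

*The term $\sqrt nN$.* Use Family II with the largest $p$ allowed by (15). By the same lemmas, $pkd/4$ measurements do not suffice. Hence

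$$T'\ge cpk\ge c\min\{K,\sqrt nN\}.\tag{17}$$

If no $p\ge2$ satisfies (15), then $\min\{K,\sqrt nN\}\le Cn$, and the last bound follows from (16).

*The memory term.* Use Family I with $\eta$ as in Proposition 11 and the largest $m$ allowed by (14). The time intervals in that proposition are disjoint. Each contains at least one first-order evaluation, or more than $d/8$ zeroth-order evaluations. Thus

$$T'\ge c\,2^m\ge cK\eta^4\ge c\,2^{-CM/n^2}K.\tag{18}$$

If no $m\ge1$ satisfies (14), then $K\eta^4\le C$, and the last bound again follows from (16).

Together, (16)–(18) give $T'\ge cE(C)$. □

*Proof of Corollaries 4 and 5.* We always have $2^{-aM/n^2}K\le E(a)\le K$. With (6), this gives the first claim of Corollary 4 and the last claim of Corollary 5. For the remaining claims, use $E(C)\ge\min\{K,G\}$ and $E(2)\le G+4^{-M/n^2}K$, where $G=n+\sqrt nN$. □

## 4 Conclusion

For problem (1) with a black-box convex term, and in the range (5), every gain over the proximal gradient method beyond a constant factor requires more than quadratic memory. A rounded copy of the Hessian, refreshed according to the distance travelled, uses that memory optimally up to constant factors. This holds with gradients and with function values alone.

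Two questions remain open. The constants in the exponents of (6) differ, so we do not know whether halving the memory term with each extra bit per Hessian entry is the best possible. Our proof also uses the bound on the number of calls to $\psi$ in an essential way, and it does not decide whether the same threshold holds for an explicit term such as the indicator of a box.
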